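# Lower Bounds for Learning Communicating Automata from MSCs

Claude

*Autonomous unpublished manuscript*

***Index Terms*—Theory of Computation / Automata; Learning / Query complexity; Software Engineering / Requirements / Message sequence charts**

***Abstract*—Communicating finite-state machines (CFMs) can be learned from message sequence charts (MSCs) by first learning a finite automaton for their global behaviour. For a deterministic CFM with $n$ states, $k$ processes and channel bound $B$, this automaton can have $n^{\Theta(Bk^2)}$ states. This paper shows, without complexity assumptions, that learning the CFM directly does not avoid this cost. For fixed $B$ and $k\ge3$, every learner whose hypotheses are CFMs or finite automata needs $n^{Bk(k-2)-o(1)}$ queries or a hypothesis of that size. This holds for deadlock-free targets with two messages and one initial state. For such targets, $n^{Bk(k-1)+k+2+o(1)}$ suffices in both respects if hypotheses are finite automata. If targets and hypotheses are deterministic CFMs without control messages, the lower bound rises to $2^{\Omega(\sqrt{n/\log n})}$, already for deadlock-free targets with three processes and $B=1$.**

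## I. Introduction

The design of a distributed system often begins with scenarios, drawn as message sequence charts (MSCs). It should end with one finite-state machine per process, the machines communicating over FIFO channels. Bollig, Katoen, Kern and Leucker [4] showed that such communicating finite-state machines (CFMs [6]) can be *learned*. A user classifies MSCs and inspects candidate designs, and an extension of Angluin's algorithm L\* [1] does the rest.

Their algorithm learns a deterministic finite automaton (DFA) for the whole system, channel contents included, and distributes it afterwards. For a deterministic CFM with $n$ local states in total, $k$ processes and channel bound $B$, the resulting bounds have the form $n^{O(Bk^2)}$. Later work on learning concurrent systems has pointed to this state explosion as a drawback [13, 15]. One may hope to remove it, since a correct hypothesis with only $n$ states exists.

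This paper shows that it cannot be removed. All results are unconditional and concern systems with two messages.

(i) *The exponent $Bk^2$ is necessary.* Fix $B$ and $k\geq3$. Every learner for deterministic, deadlock-free, universally $B$-bounded CFMs needs $\Omega(n^{Bk(k-2)}/\log^2n)$ queries or a hypothesis of that size. Until then, it receives only counterexamples of length $O(\log n)$. Hypotheses may be arbitrary CFMs or finite automata. For two processes, we obtain the exponent $B$.

(ii) *Much larger hypotheses do not help.* For targets of size $O(Bk^3)$, the number of queries remains $2^{\Omega(Bk^2)}$ when hypotheses may have $2^{2^{\Omega(Bk^2)}}$ states.

(iii) *The leading constant in (i) is right.* For targets with one initial state, there is a learner with DFA hypotheses whose number of queries and hypothesis size are $O(n^{Bk(k-1)+k+2}\log n)$. The two exponents agree up to a factor $1+O(1/k)$.

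(iv) *Forbidding control messages makes learning exponentially hard.* Consider deterministic deadlock-free CFMs without control messages, with three processes and $B=1$. A learner whose hypotheses are deterministic CFMs without control messages needs $2^{\Omega(\sqrt{n/\log n})}$ queries or a hypothesis of that size. Yet L\* learns a DFA for the same language in polynomial time.

The lower bounds share one idea. The target runs a randomized test whose random choices are built into its transitions. On any given MSC, almost all targets agree with the exact test, so a teacher can answer as if the exact test were the target. No small hypothesis implements the exact test. Hence the teacher can refute each small hypothesis while revealing almost nothing.

*Organization of this paper.* Section II recalls CFMs. Section III fixes the learning model and proves an adversary lemma. Section IV establishes (i)–(iii), and Section V establishes (iv). Sections VI and VII discuss related work and open questions.

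## II. MSCs and Communicating Automata

We use the model of [4]. There are $k\ge2$ processes and a FIFO channel $(p,q)$ for all distinct processes $p,q$. The set of messages is $\{0,1\}$ throughout. The alphabet $Act$ consists of the actions $!(p,q,b)$, by which $p$ sends $b$ to $q$, and $?(q,p,b)$, by which $q$ receives $b$ from $p$. Logarithms are binary, and $\mathit{pref}(L)$ is the set of prefixes of words in $L$.

A word over $Act$ is *well-formed* if it can be executed on FIFO channels that are empty at the start and at the end. It is *$B$-bounded* if no channel ever holds more than $B$ messages. For well-formed words, we write $u\approx v$ if $u$ and $v$ have the same projection on every process. An *MSC* can be identified with a class of $\approx$, whose members are its *linearizations*. The closure of $L$ under $\approx$ is $[L]_\approx$.

A *CFM* $\mathcal A$ has a finite automaton for each process, with local final states, and a set of global initial states. A send transition attaches a *control message* to its message, and a receive transition specifies the control message it expects. Control messages do not appear in the word being read. A run is accepting if it ends with empty channels and all processes in final states. The language $L(\mathcal A)$ is closed under $\approx$. The *size* $|\mathcal A|$ is the total number of local states.

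**Definition 1 (Classes of CFMs)** *A CFM is*

- deterministic *if a local state and a send action determine the control message and the next state, and a local state, a receive action and a control message determine the next state;*
- deadlock-free *if every run extends to an accepting run;*
- universally $B$-bounded *if every accepted word is $B$-bounded;*
- weak *if it has one initial state and uses no control messages.*

A weak CFM accepts a well-formed word iff each local automaton accepts its projection.

## III. Learners and Hard Families

### A. Queries

A learner asks a teacher three kinds of queries about a target $\mathcal A$.

- A *membership query* asks whether a word, or its MSC, is accepted.
- An *equivalence query* submits a hypothesis $\mathcal H$. If $L(\mathcal H)=L(\mathcal A)$, the learner has *finished*. Otherwise it receives a word in the symmetric difference.
- A *completion query* submits a word $u$. The answer is a word of $L(\mathcal A)$ with prefix $u$, or the statement that none exists.

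Completion queries model the additional request that [4, Theorem 8] makes of the user when a hypothesis has a deadlock. A hypothesis is a CFM or a possibly nondeterministic finite automaton over $Act$, whose size is its number of states. We admit automata because the analysis in [4] performs equivalence queries on the DFA and does not charge for distributing it.

With this accounting, [4, Theorem 5] learns deterministic universally $B$-bounded CFMs of size $n$ in time $n^{O(Bk^2)}$ times a polynomial in the counterexample length. For those that are also weak and deadlock-free, the time bound of [4, Theorem 8] is exponential in $n$.

**Definition 2 (Hard Family)** *A finite family $\mathfrak F$ of CFMs is* $(T,S,m)$-hard *for a class $\mathfrak H$ of hypotheses if there is a truthful teacher with the following property. For every randomized learner with hypotheses in $\mathfrak H$, there is a target in $\mathfrak F$ for which, with probability at least $1/2$, the learner does not finish and receives only words of length at most $m$, as long as it has asked at most $T$ queries and submitted only hypotheses of size less than $S$.*

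The learner may know $\mathfrak F$. Its computation and the length of its queries are unrestricted. If it writes hypotheses down explicitly, it spends time at least $\min(T,S)$ before it finishes or sees a word longer than $m$. Accordingly, when a time bound depends on counterexample length, we mean the longest counterexample received so far. Otherwise a learner could justify any running time by provoking a long counterexample at the end.

### B. An Adversary Lemma

The following lemma is a probabilistic form of the certificate argument of [2, 10, 11].

**Lemma 1** *Let $\mathcal A$ be drawn uniformly from $\mathfrak F$, and let $L_0$ be a set of words of length at most $m$. Suppose that*

*a) $L_0\subseteq L(\mathcal A)\subseteq\mathit{pref}(L_0)$ always holds,*

*b) $\Pr[u\in L(\mathcal A)]\le\varepsilon$ for every $u\notin L_0$, and*

*c) every $\mathcal H\in\mathfrak H$ of size less than $S$ disagrees with $L_0$ on a well-formed word in $\mathit{pref}(L_0)$.*

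*Then $\mathfrak F$ is $(1/(2\varepsilon),S,m)$-hard for $\mathfrak H$.*

*Proof:* Fix a *default answer* to each membership and completion query that is correct for $L_0$. For a hypothesis of size less than $S$, the default answer is a counterexample given by c). The teacher gives the default answer whenever it is correct for the target, and some correct answer otherwise.

By a), $L_0$ is contained in $L(\mathcal A)$ and has the same prefixes. So default answers to completion queries are always correct. Every other default answer is correct provided that $L_0$ and $L(\mathcal A)$ agree on one particular word. By a) and b), this fails with probability at most $\varepsilon$.

Fix the learner's coins and run it on default answers. Stop it when it exceeds $1/(2\varepsilon)$ queries or submits a hypothesis of size at least $S$. This dialogue does not depend on $\mathcal A$, and the learner does not finish in it. By the union bound, all its answers are correct with probability at least $1/2$. In that case it is the actual dialogue. Averaging over the coins yields the required target. ■

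## IV. Deterministic Universally Bounded CFMs

Let the processes be $0,\dots,k-1$, and let $B\ge1$. Put

$$D=B\cdot\max\{1,k(k-2)\}.$$

The construction has two integer parameters $w\ge1$ and $\ell$. We write

$$d=Dw,\qquad N=2^\ell,\qquad h=d-\ell,$$

and assume $1\le\ell\le d-2$. The target keeps $d$ bits in the control messages of $D$ messages in transit. It uses them to compare two $N$-bit strings by a polynomial fingerprint in the style of Rabin [16].

### A. Channels as Memory

A *value* is a pair $(b,\gamma)\in\{0,1\}\times\{0,1\}^w$. It is sent as the message $b$, with the *block* $\gamma$ placed in the control message. Process 0 accesses cells $i=1,\dots,D$ by operations $put_i(b,\gamma)$ and $get_i$.

If $k=2$, process 1 sends back each value it receives. Then $put_i$ sends a value to process 1, and $get_i$ receives one from it.

If $k\ge3$, the channels $(p,p+1\bmod k)$ form a *ring*. We assign $B$ cells to each of the other $k(k-2)$ channels. An operation is carried out by a token that starts at process 0 and travels once around the ring. The token carries a value, and its control message also names the operation and the cell. Let $(p,q)$ be the channel of cell $i$.

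- For $put_i(b,\gamma)$, the token carries $(b,\gamma)$. Before passing it on, $p$ sends this value on $(p,q)$.
- For $get_i$, the token starts with $(0,0^w)$. Before passing it on, $q$ receives a value from $(p,q)$, which the token carries from then on.

Process 0 awaits the token's return before it starts the next operation.

For every $k$, each process other than 0 has an idle state, which is its initial and only final state, and $O(D2^w)$ further states. Process 0 runs the following program.

1) *Fill.* Perform $put_i(0,0^w)$ for $i=1,\dots,D$.
2) *Sweep $2N$ times.* In a sweep, for $i=1,\dots,D$, perform $get_i$ and then $put_i(b,\gamma')$. The new block $\gamma'$ is specified below. The bit $b$ is the *label* of the sweep. It is chosen freely in $put_1$ and kept for the rest of the sweep.
3) *Drain.* Perform $get_i$ for $i=1,\dots,D$.
4) *Close.* Send 0 to process 1 with a special control message, and enter a final state. On this message, process 1 stays idle.

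Cells are read in the order in which they were written, so $get_i$ returns the value last put into cell $i$.

For a label sequence $z\in\{0,1\}^{2N}$, let $W(z)$ be the word produced by steps 1–3. For $k=2$, we let process 1 reply immediately in this word. Let $\tau$ be the send and the receive of step 4. Blocks are invisible, so $W(z)$ depends only on $z$. All words $W(z)$ have the same length $O(kDN)$, and the projection on process 0 determines $z$.

### B. The Targets

Let $g=\sum_jg_jX^j\in\mathbb F_2[X]$ be irreducible of degree $h$, and put $Y=1+X$. Since $h\ge2$, we have $g(1)=1$. Hence $Y$ is invertible modulo $g$.

We read the $D$ blocks as one string of $d$ bits. The first $\ell$ bits form a counter, least significant bit first. The others are the coefficients $f_0,\dots,f_{h-1}$ of a polynomial $f$. Every sweep increments the counter modulo $N$. A sweep with label $b$ also replaces $f$ by

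$$f'=\begin{cases}Yf+b \bmod g&\text{in the first $N$ sweeps,}\\ Y^{-1}(f+b)\bmod g&\text{in the last $N$ sweeps.}\end{cases}$$

The two overflows of the counter tell process 0 when these phases end. The state of process 0 after step 3 is final iff $f=0$, and no earlier state is final. Call the resulting CFM $\mathcal A_g$. It has one initial state.

For $x,y\in\{0,1\}^N$, define

$$P_{x,y}=\sum_{i=1}^Nx_iY^{N-i}+\sum_{j=1}^Ny_jY^{j-1}.$$

This polynomial has degree less than $N$. It is zero iff $y$ is the reversal $x^R$ of $x$.

**Lemma 2** *$\mathcal A_g$ can be built with $O(kD2^w)$ states. It is deterministic, deadlock-free and universally $B$-bounded, and*

$$L(\mathcal A_g)=\big[\{W(z)\tau\mid z\in\{0,1\}^{2N}\}\cup\{W(xy)\mid g\text{ divides }P_{x,y}\}\big]_\approx .$$

*Proof:* We first show that a sweep can process the bits from left to right with constant memory. The counter needs one carry bit.

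In the first phase, let $a=f_{h-1}$. Then $f'=Yf+b+ag$. With $f_{-1}:=b$, this means

$$f'_j=f_j+f_{j-1}+ag_j\qquad(0\le j<h).$$

In the second phase, let $a=b+f(1)$. With $f'_{-1}:=b$, compute

$$f'_j=f'_{j-1}+f_j+ag_j\qquad(0\le j<h).$$

Summing these equations gives $f'_{h-1}=b+f(1)+a(g(1)+1)=a$. Comparing coefficients now yields $Yf'=f+b+ag$, as required.

During each sweep, process 0 also computes $f'_{h-1}$, $f'(1)$ and whether $f'=0$. So it knows $a$ in the next sweep, and it knows after the last sweep whether $f=0$. The coefficients of $g$ are built into its transitions. Its state therefore consists of a cell number, at most one block, and constantly many bits. This proves the size bound.

The only choice in the program is the label, and different labels begin with different send actions. Hence $\mathcal A_g$ is deterministic.

For $k\ge3$, only the holder of the token can act. A ring channel holds at most one message, and any other channel holds at most one value for each of its $B$ cells. For $k=2$, process 1 only echoes, and at most $D=B$ messages are in transit. In both cases every run is $B$-bounded. Moreover, every $get_i$ can be served, so every run extends to the end of step 4, where it accepts.

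After the labels $x$, we have $f\equiv\sum_ix_iY^{N-i}$ modulo $g$. After the further labels $y$, we have $f\equiv Y^{-N}P_{x,y}$. This gives the stated language. ■

### C. Small Hypotheses Fail

The exact version of the test is

$$L_0=\big[\{W(z)\tau\mid z\in\{0,1\}^{2N}\}\cup\{W(xx^R)\mid x\in\{0,1\}^N\}\big]_\approx .$$

**Lemma 3** *Every CFM or finite automaton $\mathcal H$ of size less than $2^{N/(5D)}$ disagrees with $L_0$ on some word $W(xy)$.*

*Proof:* We may assume that $\mathcal H$ accepts $W(xx^R)$ for every $x$. Fix an accepting run $\rho_x$ for each of these words. Cutting after the $N$-th sweep gives a factorization

$$W(xy)=U(x)\,V(x_N,y).$$

At the cut, exactly $D$ messages are in transit. All are equal to $x_N$, and their channels do not depend on $x$.

Let $\mathcal H$ be a CFM. The *type* of $x$ consists of $x_N$, the global state of $\rho_x$ at the cut, and the source and target states of the $D$ transitions that sent the messages in transit. Since $|\mathcal H|\ge2$ and $k\le2D$, the number of types is at most

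$$2|\mathcal H|^{k+2D}\le|\mathcal H|^{5D}<2^N.$$

So two strings $x\ne x'$ have the same type. In the part of $\rho_x$ before the cut, replace those $D$ transitions by their counterparts in $\rho_{x'}$. This changes only control messages that are not received before the cut. We obtain a run on $U(x)$ that ends in the configuration of $\rho_{x'}$ at the cut. Continuing as in $\rho_{x'}$, the CFM accepts $W(x\,x'^R)$, which is not in $L_0$.

For a finite automaton, the type consists of $x_N$ and the state at the cut. There are at most $2|\mathcal H|<2^N$ types, and the same conclusion follows. ■

### D. The Lower Bound

**Theorem 1** *There is an absolute constant $\kappa\ge1$ such that the following holds for all $k,B,w,\ell$ as above. Some family of deterministic, deadlock-free, universally $B$-bounded CFMs with $k$ processes, one initial state and size at most $\kappa kD2^w$ is*

$$\Big(\frac{2^d}{4N^2},\ 2^{N/(5D)},\ \kappa kDN\Big)\text{-hard}$$

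*for the class of all CFMs and finite automata.*

*Proof:* We apply Lemma 1 to the family of all $\mathcal A_g$. Condition a) follows from Lemma 2, since $u\approx W(z)$ implies $u\tau\approx W(z)\tau$. Condition c) is Lemma 3.

For b), a word outside $L_0$ can be accepted only if it is equivalent to some $W(xy)$ with $P_{x,y}\ne0$. It is then accepted iff $g$ divides $P_{x,y}$. This polynomial has fewer than $N/h$ irreducible factors of degree $h$. There are at least $2^h/(2h)$ irreducible polynomials of degree $h$ over $\mathbb F_2$ [17, Chapter 19]. So b) holds with $\varepsilon=2N/2^h=2N^2/2^d$. ■

**Corollary 1** *Let $n\ge2\kappa kD$. The deterministic, deadlock-free, universally $B$-bounded CFMs with $k$ processes, one initial state and size at most $n$ contain a family that is $(T,T,m)$-hard for all CFMs and finite automata, where*

$$T=\frac{1}{400D^4\log^2n}\Big(\frac{n}{2\kappa kD}\Big)^{D},\qquad m=O(kD^3\log n).$$

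*Proof:* Take the largest $w$ with $\kappa kD2^w\le n$. Then $2^d>(n/(2\kappa kD))^D$ and $d\le D\log n$. Let $N$ be the power of two with $5Dd\le N<10Dd$. We obtain

$$2^{N/(5D)}\ge2^d\ge 2^d/(4N^2)\ge T.$$

If $\ell\le d-2$, Theorem 1 applies. Otherwise $T<1$, and there is nothing to prove. ■

For fixed $B$ and $k$, we have $T=\Omega(n^D/\log^2n)$ and $m=O(\log n)$. Thus a time bound of $n^e$ times a polynomial in the counterexample length requires $e\ge D$. In particular, [4, Theorem 5] is optimal up to a constant factor in the exponent.

Taking $n=\lceil4\kappa kD\rceil$ gives $T=2^{D-O(\log D)}$. So no such learner is polynomial in $n$, $B$, $k$ and the counterexample length together, even if $k=2$ or $B=1$ is fixed. These lower bounds carry over to the larger classes of [4, Theorems 6 and 7].

**Example 1** *With four processes and channels of capacity two, $D=16$. Learning then takes time $\Omega(n^{16}/\log^2n)$, although the counterexamples have length $O(\log n)$.*

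For $k\ge3$, every MSC of $\mathcal A_g$ has exactly one linearization. The hardness therefore does not come from interleavings, and partial-order techniques cannot remove it.

**Corollary 2** *Let $D\ge4$. For the targets of Corollary 1 with $n=\lceil 2\kappa kD\rceil$, a learner whose hypotheses have size less than $2^{2^{\lfloor D/4\rfloor}/(5D)}$ cannot finish within $2^{D/2-2}$ queries with probability above $1/2$ on every target.*

*Proof:* Take $w=1$ and $\ell=\lfloor D/4\rfloor$ in Theorem 1. ■

In particular, the number of queries stays exponential if hypotheses are written succinctly, as processes with polynomially many Boolean variables.

### E. A Matching Upper Bound

We now bound the two resources of Definition 2 from above. The learner uses halving [14] and is not computationally efficient.

**Theorem 2** *Given $n$, $k$ and $B$, let $C=n^k(2n+1)^{Bk(k-1)}+1$. Deterministic universally $B$-bounded CFMs with $k$ processes, one initial state and size at most $n$ can be learned with $O(Cn^2\log n)$ membership and equivalence queries. All hypotheses are DFAs with at most $2C$ states that accept $\approx$-closed sets of $B$-bounded well-formed words.*

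*Proof:* In a deterministic CFM, a control message is determined by the sender's state and action. We may therefore use the sender's state as the control message. Each state then has at most $2k\le2n$ send transitions and $2n$ receive transitions. So there are $2^{O(n^2\log n)}$ deterministic CFMs of this form with one initial state and size at most $n$. For each of them, the $B$-bounded configurations and a sink form a DFA with at most $C$ states for the accepted $B$-bounded words.

Let $\mathcal V$ initially consist of the languages of those DFAs that are closed under $\approx$, which is a decidable property [12]. It contains the target language. The learner deletes every language that contradicts an answer. In each round, let $F$ be the set of words that belong to more than half of the languages in $\mathcal V$. This set is regular and closed under $\approx$.

If the minimal DFA of $F$ has at most $2C$ states, the learner submits it. A counterexample deletes at least half of $\mathcal V$.

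Otherwise, the learner picks $2C$ words that reach distinct states of this DFA. A DFA with at most $C$ states sends the two words of at least $C$ of the $C(2C-1)$ pairs to a common state. Hence some pair $u,u'$ is merged in this way by the minimal DFAs of at least $|\mathcal V|/(2C)$ languages. The learner picks $v$ such that $F$ contains exactly one of $uv$ and $u'v$, and asks for the membership of both. If both answers agree with $F$, the languages merging $u$ and $u'$ are deleted. If not, at least half of $\mathcal V$ is deleted.

Each round but the last deletes a fraction of at least $1/(2C)$, and the target is never deleted. Thus there are $O(Cn^2\log n)$ rounds. ■

## V. Deadlock-Free Weak CFMs

Weak CFMs cannot hide information in control messages. However, one process can hide a choice from another, and a weak hypothesis has no means of passing it on. This makes learning hard on a fixed architecture.

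**Theorem 3** *Let $K\ge4$ be a power of two. Some family of deterministic, deadlock-free, universally $1$-bounded weak CFMs with three processes and size $O(K^2\log K)$ is $(2^K,2^K,O(K^3))$-hard for the class of all deterministic weak CFMs.*

*Proof:* Let the processes be $p,q,r$. A process *tells* another a bit string by sending its bits one at a time, each being acknowledged by the message 0 before the next is sent. Let $J=\{K^2,\dots,2K^2-1\}$. The binary representations $bin(j)$ for $j\in J$ have equal length and begin with 1.

*Plays.* A *play of value* $\sigma\in\{0,1\}$ is a sequence $\pi=(x_j,i_j)_{j\in J}$, where $x_j\in\{0,1\}^K$, $1\le i_j\le K$, and $x_j[i_j]=\sigma$ for every $j$. The word $W(\pi)$ has one round for each $j$, in increasing order:

1) $r$ tells $q$ the string $bin(j)$.
2) $r$ sends 0 to $p$, which receives it.
3) $p$ tells $r$ the string $0^{i_j-1}1$.
4) $p$ tells $q$ the string $x_j\,0^{i_j-1}1$.
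5) $p$ sends 0 to $r$, which receives it.

Let $\tau$ consist of $r$ sending 0 to $q$, and $q$ receiving it. In $W(\pi)\tau$, each message after the first is sent by the receiver of the previous one. So $W(\pi)$ and $W(\pi)\tau$ are 1-bounded and are the only linearizations of their MSCs. Their length is $O(K^3)$. Put

$$L_0=\{W(\pi)\tau\mid\pi\text{ is a play}\}\cup\{W(\pi)\mid\pi\text{ has value }1\}.$$

*Targets.* For $c\in\{1,\dots,K\}^J$, define the weak CFM $\mathcal A_c$ as follows.

- Process $r$ counts the rounds. In step 3 it loops until it reads a 1. It is final only after the last round and after $\tau$. This takes $O(K^2\log K)$ states.
- Process $p$ chooses $i_j$ by its sends in step 3 and remembers it for the round. In step 4 it chooses the bits of $x_j$ freely, except that $x_j[i_j]$ must equal the value fixed in the first round. It is final between rounds, including after the last. This takes $O(K^2)$ states.
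- Process $q$ decodes $bin(j)$ along a binary tree, and then keeps $c_j$ and forgets $j$. Counting positions, it stores $x_j[c_j]$ and compares $i_j$ with $c_j$. If $i_j=c_j$ and $x_j[c_j]=0$, it sets a permanent *alarm* bit. Between rounds, it is final iff there is no alarm. If it then receives 0 from $r$, it enters a final state in either case. This takes $O(K^2)$ states.

All three automata are deterministic. The runs of $\mathcal A_c$ read exactly the prefixes of the words $W(\pi)\tau$, and all words $W(\pi)\tau$ are accepted. Hence $\mathcal A_c$ is deadlock-free and universally 1-bounded. The only other accepted words are those $W(\pi)$ that raise no alarm.

A play of value 1 raises no alarm, which gives condition a) of Lemma 1. A play of value 0 raises no alarm iff $c_j\ne i_j$ for all $j$. For uniform $c$, this has probability

$$(1-1/K)^{K^2}\le e^{-K}\le2^{-K-1}.$$

This gives b) with $\varepsilon=2^{-K-1}$.

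*Small hypotheses fail.* Let $\mathcal H$ be a deterministic weak CFM of size less than $2^K$. We may assume $L_0\subseteq L(\mathcal H)$. Round by round, we construct plays $\pi_1$ and $\pi_0$ of values 1 and 0. They have the same indices $i_j$, and they lead the local automaton $\mathcal H_q$ to the same state after every round.

Suppose both have reached state $s$ before round $j$. For every $x\in\{0,1\}^K$, the pair $(x,1)$ is a legal next round for one of the two partial plays. That partial play then extends to a play $\pi$, and $\mathcal H$ accepts $W(\pi)\tau$. So $\mathcal H_q$ does not block when, starting in $s$, it is told $bin(j)$ and then $x$.

As $\mathcal H_q$ has fewer than $2^K$ states, two distinct strings $x,x'$ lead to the same state. We may assume $x[i]=1$ and $x'[i]=0$ for some $i$. Extend $\pi_1$ by $(x,i)$ and $\pi_0$ by $(x',i)$. The rest of the round is identical, so the states agree again.

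Finally, consider the three projections of $W(\pi_0)$.

- The projection on $q$ is accepted, since it reaches the same state as that of $W(\pi_1)\in L_0$.
- The projection on $r$ is accepted, since it equals that of $W(\pi_1)$.
- The projection on $p$ is accepted, since it equals that of $W(\pi_0)\tau\in L_0$.

As $\mathcal H$ is weak, it accepts $W(\pi_0)\notin L_0$. This proves c), and Lemma 1 applies. ■

**Corollary 3** *Fix $k\ge3$ and $B\ge1$. Every learner for deterministic, deadlock-free, universally $B$-bounded weak CFMs of size at most $n$ that uses deterministic weak hypotheses needs $2^{\Omega(\sqrt{n/\log n})}$ queries or a hypothesis of that size.*

*Proof:* Choose $K=\Theta(\sqrt{n/\log n})$ and add idle processes. Their projections are empty, so the proof of Theorem 3 is unaffected. ■

For fixed $k$, there are $2^{O(n\log n)}$ deterministic weak CFMs of size at most $n$, and a learner can try them all. The optimal cost is thus $2^{n^{\Theta(1)}}$. In particular, the time bound of [4, Theorem 8] cannot be made polynomial in $n$ if the hypotheses are CFMs of the class being learned.

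This condition on the hypotheses matters. Each $L(\mathcal A_c)$ has a DFA with $O(|\mathcal A_c|^3)$ states, which L\* learns in polynomial time.

## VI. Related Work

*Learning concurrent systems*

The closest work is [4], which supplies the model and the upper bounds. We know of no published query lower bound for learning CFMs. If only DFAs were allowed as hypotheses, a large minimal DFA would already force a long running time. Our results also cover CFM hypotheses, among which a correct one of size $n$ exists.

Muscholl and Walukiewicz [15] avoid the state explosion for sound deterministic negotiations. Soundness is a form of deadlock-freedom. Corollary 1 shows that determinism and deadlock-freedom do not have the same effect on CFMs. Henry et al. [13] learn synchronous systems compositionally and report large savings in experiments.

*Hardness of learning*

Angluin and Kharitonov [3] prove cryptographic hardness results for learning nondeterministic automata and intersections of DFAs with membership queries. Fisman, Izsak and Jacobs [8] obtain such a result for broadcast protocols. These results allow any efficiently evaluable hypothesis, but rest on unproved assumptions. Ours are unconditional and identify the exponent, but require finite-state hypotheses. Caulfield and Seshia [7] give exponential lower bounds for products of concepts when only equivalence queries, or only subset queries, are available.

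*Techniques*

Lemma 1 follows Angluin's approximate fingerprints [2] and the certificates of Hegedüs [10] and Hellerstein et al. [11]. The combination of halving with membership queries in Theorem 2 also goes back to [10, 11]. Hashing modulo a random irreducible polynomial is due to Rabin [16]. Cutting and pasting runs of CFMs is a standard method, used for instance in [5].

Geffert and Yakaryılmaz [9] separate Las Vegas from deterministic automata exponentially on a promise problem, by repeating a test that guesses one position. Process $q$ in Theorem 3 uses this idea. Our addition is to let other processes enforce the promise, and to turn the random choices into the unknown part of a deadlock-free target.

## VII. Conclusion and Future Work

For deterministic universally bounded CFMs, no learner with CFM or automaton hypotheses can improve the worst-case exponent of [4] by more than a constant factor. Measured by the number of queries and the hypothesis size, the optimal exponent for targets with one initial state is $(1+O(1/k))Bk^2$. For deadlock-free weak CFMs on three or more processes, insisting on deterministic weak hypotheses makes the cost exponential in a power of $n$.

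Three gaps remain. Theorem 2 uses DFA hypotheses, so the exponent may be larger if only CFMs are admitted. The cost for weak CFMs lies between $2^{\Omega(\sqrt{n/\log n})}$ and $2^{O(n\log n)}$. Finally, our lower bounds do not match the doubly exponential upper bounds of [4] for nondeterministic CFMs.
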